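# A Majority Prior Suffices for the Cold-Start Oracle Risk in Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

A small target sample cannot reveal which of $K$ large sources should be pooled with it. Chen, Zhou and Al Kontar supply the missing information through a Language-Induced Prior (LIP). For Gaussian means in $\mathbb R^d$ and $N$ samples per source, they show that tempered EM reaches the oracle mean squared error up to a residual $e^{-\Omega(\sqrt N)}$. Their theorem needs a suitable null density, a margin, and a calibrated prior. We replace their E-step by a polynomial-time filter that uses no null density and needs only a strict majority of the prior mass to be relevant. Under their assumptions the residual becomes $e^{-\Omega(N)}$. When $d\gtrsim K\log K$ and the target is no larger than a source, the margin can be removed altogether: wherever the irrelevant sources lie, the estimate is with high probability at least as close to the target as the oracle is. For $K\gg d$ we determine, up to constants, the separation that the oracle risk requires. Further lower bounds show that the majority condition and the order of the residual exponent cannot be improved.

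## 1 Introduction

A newly deployed system has a few observations of its own and an archive of data from other systems. Some of these sources follow the same law as the target and others do not. An oracle would pool exactly the first group. A learner has to make that choice with a target sample that is too noisy to guide it.

Chen, Zhou and Al Kontar [1] draw the missing information from text. A language model turns a description of the target into prior relevance probabilities, which steer a tempered Expectation-Maximization (EM) algorithm. With $N_0$ target samples and relevant set $R$, their main theorem [1, Theorem 4.1] bounds the mean squared error (MSE) of the EM limit by

$$
\frac{d\sigma^2}{N_0+N|R|}+O\big(e^{-\Omega(\Delta^*\sqrt{NN_0/d})}\big)+O\big(e^{-\Omega(N)}\big).\tag{1}
$$

The first term is the oracle MSE, and $\Delta^*$ is a margin measured against a null density supplied by the user.

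The hypotheses behind (1) are strong. We show that they place at least $16/17$ of the prior mass on $R$, and every irrelevant source at squared distance at least $256\,d\sigma^2/N$ from the target. We ask how much prior information and how much separation the oracle MSE really requires. Our answers are as follows.

- **A majority is enough.** A prior with more than half of its mass on $R$ suffices, even if the relevant sources are few in number (Theorem 4.1). Exactly one half does not suffice.
- **A smaller residual.** Under the hypotheses of [1], a single residual of order $e^{-N\Delta^*/100}$ replaces both residuals in (1). Its prefactor depends on neither the prior nor the locations of the irrelevant sources (Corollary 4.2).
- **No margin in high dimension.** If $d\gtrsim K\log K$ and $N_0\le N$, the oracle MSE is attained with leading constant one for every placement of the irrelevant sources (Corollary 4.3). In this regime $R$ need not be recoverable.
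- **The separation threshold.** For $K\gg d$ and a uniform prior, the squared separation needed for the oracle MSE is of order $\frac{\sigma^2}{N}\big(\sqrt{d\log(K/d)}+\log(K/d)\big)$ (Theorem 4.5).

### 1.1 Related Work

Three lines of work are close to ours.

**Multi-Source Estimation.** Blanchard et al. [2] pool high-dimensional means using closeness tests or convex aggregation. Our screening step is a closeness test of the same kind. Chakraborty and Maity [3] study adaptation to unknown source biases without a prior. They obtain the oracle rate for $K\lesssim d\wedge\sqrt{dN_0/N}$, and show that it is unattainable even for two sources when $N\gg dN_0$. Both papers allow approximately relevant sources, which we do not treat. Their conditions deteriorate as $N/N_0$ grows, whereas ours allow any $N\ge N_0$. Jing et al. [4] attain the oracle risk asymptotically, and Chen et al. [5] recover the oracle fit exactly. Both results assume separation. Duan and Wang [6] and Tian et al. [7] give rates for multi-task learning with a fraction of outlier tasks.

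**Robust Mean Estimation.** With a uniform prior and no target sample, our model is mean-shift contamination [8, 9, 10]. That literature gives rates and sample complexities when most observations are inliers. Our majority is one of prior mass, and our comparison with the oracle has constant one. Filtering along a top singular vector is due to Diakonikolas et al. [11], and our cut resembles a branch of the multifilter of [12]. What we add is a filter that keeps every relevant source although there are fewer sources than dimensions. The exhaustive search in Appendix A.6 follows the resilience argument of [13]. The lower bound there uses moment matching for Gaussian mixtures, as in [8, 14], applied to the squared radius.

**Priors and Aggregation.** The model, the prior and the benchmark are those of [1]. Zhang et al. [15] study when to trust language-model priors over features. The use of a weighted median when more than half of the weight is valid is familiar from Mendelian randomization [16]. We also use Gaussian data fission [17] and exponential weights [18, 19].

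## 2 Setting

**Problem Formulation.** The target has $N_0\ge0$ samples from $\mathcal N(\theta_0,\sigma^2I_d)$, and source $k\in[K]$ has $N$ samples from $p_k=\mathcal N(\theta_k,\sigma^2I_d)$. All samples are independent and $\sigma$ is known. Write $\hat\theta_k$ for the sample means and $R=\{k\in[K]:\theta_k=\theta_0\}$ for the relevant set. The oracle and its MSE are

$$
\theta^\star=\frac{N_0\hat\theta_0+N\sum_{k\in R}\hat\theta_k}{N_0+N|R|},\qquad \mathrm{MSE}_\star=\frac{d\sigma^2}{N_0+N|R|}.
$$

The LIP is a fixed nonzero vector $\pi\in[0,1]^K$. We use it only through the shares $\pi(S)=\sum_{k\in S}\pi_k/\sum_{k}\pi_k$. For $\lambda\ge1$, put

$$
D_k=\frac{N\|\theta_k-\theta_0\|^2}{\sigma^2},\qquad \psi(\lambda)=\sqrt{d\lambda}+\lambda,\qquad R_\lambda=\{k\in[K]:D_k<96\,\psi(\lambda)\}.
$$

Thus $R_\lambda\supseteq R$ is the set of sources near the target. The letters $c,C$ denote positive universal constants.

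**Motivation for the Filter.** Pooling $b$ irrelevant sources adds bias, but it also lowers the variance. The second effect wins when the sum of their shifts has squared norm below about $bd\sigma^2/N$. So we need not find $R$. It is enough to find a superset of $R$ in which the shifts do not line up. However, we must keep all of $R$, since the cost of losing even one relevant source is not exponentially small.

## 3 Methodology

Rescale the data so that $\sigma^2/N=1$, and write $X_k=\hat\theta_k\sim\mathcal N(\theta_k,I)$ for $k\in[K]$.

For vectors $(A_k)$ and a nonempty set $S$, let $\bar A_S$ be their average over $S$, and let $A_S^\circ$ be the matrix with rows $A_k-\bar A_S$, $k\in S$. Call $u\in\mathbb R^S$ a *contrast* if its entries sum to zero. The operator norm satisfies

$$
\|A_S^\circ\|=\max\Big\{\big\|\textstyle\sum_{k\in S}u_kA_k\big\|:\ u\text{ a contrast},\ \|u\|\le1\Big\}.\tag{2}
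$$

For $y\in\mathbb R^K$, let $\operatorname{med}(y)$ be the least $t$ with $\pi(\{k:y_k\le t\})\ge1/2$. If $\pi(R)>1/2$, then

$$
\min_{k\in R}y_k\le\operatorname{med}(y)\le\max_{k\in R}y_k.\tag{3}
$$

### 3.1 Splitting the Sources

Let $B_k$ be independent standard Brownian bridges in $\mathbb R^d$. Then $tX_k+B_k(t)$, $t\in[0,1]$, is a Brownian motion with drift $\theta_k$. Its increments over disjoint intervals, divided by the interval lengths, give independent vectors

$$
U_k,V_k\sim\mathcal N(\theta_k,4I),\qquad W_k^{(i)}\sim\mathcal N(\theta_k,s_i^2I),\quad s_i^2=6(3/2)^i,\quad 0\le i<K.
$$

The intervals fit in $[0,1]$ because $\frac14+\frac14+\sum_is_i^{-2}\le1$.

### 3.2 The E-Step (Selection)

**Screening.** Let $r^2=8(d+2\psi(\lambda))$ and $r_k=\operatorname{med}\big((\|U_j-U_k\|)_{j\in[K]}\big)$. Keep the nonempty set

$$
S_0=\{k:r_k\le\max(r,\min_jr_j)\}.
$$

**Filtering.** Put

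$$
J=|S_0|,\qquad a=\sqrt J+\sqrt{2\lambda},\qquad T=2(1.01\sqrt d+a),\qquad t_i=2s_i\sqrt{2\lambda}.
$$

Start from $S=S_0$ and $i=0$, and repeat the following steps at most $K$ times.

1. If $\|V_S^\circ\|\le T$, stop.
2. Let $v$ be a top right singular vector of $V_S^\circ$, chosen by a fixed measurable rule. Put $y_k=\langle W_k^{(i)},v\rangle$ for $k\in[K]$. Let $k^*$ be the smallest index maximizing $|y_k-\bar y_S|$ over $S$.
3. If $|y_{k^*}-\operatorname{med}(y)|>t_i$, *delete* $k^*$ from $S$.
4. Otherwise *cut*: replace $S$ by $\{k\in S:|y_k-\operatorname{med}(y)|\le t_i\}$ and increase $i$ by one.

Call the final set $\hat S$. It is nonempty, since a singleton stops at step 1 and a cut keeps $k^*$.

### 3.3 The M-Step (Pooling)

We apply the M-step of [1] once, with weights $\mathbf 1\{k\in\hat S\}$:

$$
\tilde\theta=\frac{N_0\hat\theta_0+N\sum_{k\in\hat S}\hat\theta_k}{N_0+N|\hat S|}.
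$$

This step uses the full sample means. The whole procedure has one tuning parameter $\lambda$ and computes at most $K$ singular value decompositions.

## 4 Theoretical Results

We first treat a prior with a correct majority, then an arbitrary prior, and finally give lower bounds. The proofs are in Appendix A.

### 4.1 Finite sample cold-start MSE under a majority LIP

**Theorem 4.1 (Cold-start MSE under a majority LIP).** *Let $\lambda\ge1$ and $\pi(R)>1/2$. Suppose that at least one of the following holds:*

- *(a) $R_\lambda=R$;*
- *(b) $N_0\le N$ and $\lambda|R_\lambda|\le10^{-7}d$.*

*Then, with probability at least $1-11K^2e^{-\lambda}$,*

$$
\hat S\supseteq R\qquad\text{and}\qquad\|\tilde\theta-\theta_0\|\le\|\theta^\star-\theta_0\|.\tag{4}
$$

*Moreover,*

$$
\mathbb E\|\tilde\theta-\theta_0\|^2\le\underbrace{\frac{d\sigma^2}{N_0+N|R|}}_{\text{oracle MSE}}+\underbrace{\frac{CK^2(d+\lambda)\sigma^2}{N}\,e^{-\lambda}}_{\text{residual }\mathcal E_\lambda}.\tag{5}
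$$

By Jensen's inequality, averaging $\tilde\theta$ over the bridges gives a nonrandomized estimator that also satisfies (5). If $N_0\le N$ and the hypotheses hold with $\lambda=5\log(eK)$, then (5) is at most $(1+C/K)\,\mathrm{MSE}_\star$.

The proof has four steps. Screening keeps $R$ and removes all sources outside $R_\lambda$ (Lemma A.1). The stopping test certifies that the remaining shifts have small operator norm (Lemma A.2). The filter reaches this test without losing a relevant source (Lemma A.3). Any such superset of $R$ performs at least as well as $R$ (Lemma A.4). The third step is the delicate one, because the directions $v$ are chosen adaptively. Between two cuts they turn out to depend on the relevant test data only through its average. Each cut shrinks $S$ geometrically, which pays for a fresh and noisier test sample.

To compare with [1], let $q$ be their null density and put

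$$
\rho_k(\theta)=\mathrm{KL}(p_k\|q)-\frac{\|\theta_k-\theta\|^2}{2\sigma^2}.
$$

Their theorem assumes $R\neq\emptyset$ and, among other conditions, the following.

- (H1) $\rho_k(\theta_0)\le-\Delta^*$ for $k\notin R$.
- (H2) Every $\rho_k$ is $L$-Lipschitz on the ball $\|\theta-\theta_0\|\le\Delta^*/(4L)$.
- (H3) $\sum_{k\notin R}\pi_k\|\theta_k-\theta_0\|\le\frac{\Delta^*}{8L}\sum_{k\in R}\pi_k$.
- (H4) $N\ge512\,\sigma^2L^2d/(\Delta^*)^2$.

**Corollary 4.2 (The setting of [1]).** *Conditions (H1)–(H4) imply $\pi(R)\ge16/17$, $N\Delta^*\ge128d$, and $D_k\ge2N\Delta^*$ for $k\notin R$. For every $N_0$ and every $\lambda\in[1,N\Delta^*/100]$,*

$$
\mathbb E\|\tilde\theta-\theta_0\|^2\le\mathrm{MSE}_\star+CK^2\sigma^2\Delta^*e^{-\lambda}.
$$

At $\lambda=N\Delta^*/100$, the exponent is larger than the first exponent in (1) by a factor of order $\sqrt{Nd/N_0}$. If $\Delta^*$ is unknown, $\lambda=N/\log N$ is valid for all large $N$ and still improves on (1).

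Taking $\lambda=10^{-7}d/K$ makes (b) hold for every configuration. Since $\mathrm{MSE}_\star\ge d\sigma^2/(2NK)$ when $N_0\le N$, we obtain the following.

**Corollary 4.3 (No margin).** *Let $N_0\le N$, $d\ge10^7K$, $\pi(R)>1/2$ and $\lambda=10^{-7}d/K$. For all locations of the irrelevant sources,*

$$
\mathbb E\|\tilde\theta-\theta_0\|^2\le\big(1+CK^3e^{-10^{-7}d/K}\big)\,\mathrm{MSE}_\star.
$$

*Remark (A fixed null cannot give these bounds).* Run the tempered EM of [1] with a fixed density $q$ and $\pi\in(0,1)^K$, and translate all means by $z$ with $\|z\|\to\infty$. For a sample $x$, the expectation $\mathbb E\,q(x)$ is a convolution of $q$ with a Gaussian density, so it tends to zero. Hence the null likelihoods tend to zero in probability. From the first update on, the iterates lie in the convex hull of the sample means. There the relevant likelihoods have a positive lower bound whose law does not depend on $z$. All weights therefore tend to one in probability, uniformly over the iterations $t\ge1$. By Fatou's lemma, the limit inferior of the MSE is at least the MSE of pooling all sources, which can be arbitrarily large.

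### 4.2 A finite sample bound under any LIP

For a wrong prior, [1] proves consistency as $N_0\to\infty$. Theorem 4.1 and standard aggregation give a bound at each $N_0\ge1$. Let $\tilde\theta^{(j)}$ be our estimate computed without the target sample and with all prior mass on source $j$. Put

$$
\bar\theta=\sum_j\omega_j\tilde\theta^{(j)},\qquad\omega_j\propto\pi_j\exp\Big(-\frac{N_0\|\hat\theta_0-\tilde\theta^{(j)}\|^2}{4\sigma^2}\Big),\qquad\sum_j\omega_j=1.
$$

**Corollary 4.4 (Any LIP).** *Suppose $\pi(R)>0$, and either $R_\lambda=R$ or $\lambda|R_\lambda|\le10^{-7}d$. Then*

$$
\mathbb E\|\bar\theta-\theta_0\|^2\le\frac{d\sigma^2}{N|R|}+\frac{4\sigma^2}{N_0}\log\frac1{\pi(R)}+\mathcal E_\lambda.
$$

### 4.3 Lower bounds

The majority in Theorem 4.1 must be strict. Take $K=2$, equal prior weights, $N_0\ge1$, and $\|\theta_1-\theta_2\|=\sigma/\sqrt{N_0}$. The cases $\theta_0=\theta_1$ and $\theta_0=\theta_2$ are at Kullback–Leibler divergence $1/2$. Le Cam's two-point bound therefore gives a worst-case MSE of at least $c\sigma^2/N_0$ for every $N$.

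For the remaining results the prior is uniform. Let $\mathcal C(\delta)$ be the set of configurations with $|R|\ge0.99K$ and $D_k\ge\delta^2$ for all $k\notin R$. Define

$$
\varrho(\delta)=\inf_{\hat\theta}\ \sup_{\mathcal C(\delta)}\ \frac{\mathbb E\|\hat\theta-\theta_0\|^2}{\mathrm{MSE}_\star},
$$

where the infimum is over all estimators, including those that know $\delta$.

**Theorem 4.5 (Separation threshold).** *Let $d\ge2$, $N_0\le N$, $K\ge Cd$, and $\ell=\log(K/d)$.*

- *(i) If $\delta^2\ge192\,\psi(\ell)$, then $\varrho(\delta)\le1+C\sqrt{d/K}$.*
- *(ii) If $\delta^2\le c\,\psi(\ell)$, then $\varrho(\delta)\ge\frac15(K/d)^{1/3}$.*

Consider Theorem 4.1 with $\lambda$ of order $\log K$. If also $K\ge d^{1+\epsilon}$, part (ii) shows that the separation in (a) is necessary up to a factor depending only on $\epsilon$. At $\delta=0$, it shows that the number of nearby sources allowed by (b) is optimal up to a factor of order $\log K$.

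**Proposition 4.6 (Residual exponent).** *Let $K\ge100$ and $\delta^2\ge8d$. Every estimator satisfies*

$$
\sup_{\mathcal C(\delta)}\Big(\mathbb E\|\hat\theta-\theta_0\|^2-\mathrm{MSE}_\star\Big)\ge\frac{\sigma^2}{N}\cdot\frac{\delta^2e^{-\delta^2}}{16(K+N_0/N)^2}.
$$

For $\delta^2\ge192d$, condition (a) holds on $\mathcal C(\delta)$ with $\lambda=\delta^2/192$. So the exponent in (5) has the optimal order on this class.

## 5 Discussion

A prior that is right about a majority of its mass gives the oracle MSE in two situations. Either the irrelevant sources can be detected one at a time, or there are few nearby sources relative to the dimension. In the second situation the undetected sources can be pooled at no loss.

The results concern Gaussian means with known variance and exactly relevant sources, which is the setting of the main theorem of [1]. They hold for a new selection rule, not for the tempered EM iterates. We have not optimized the constants or run experiments, and the constant in (b) is far too small for practical use. The estimator behind Theorem 4.5(i) takes exponential time. For $K=d^{1+o(1)}$, our polynomial-time guarantee does not match the lower bound.

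## A Proofs

### A.1 Notation and tail bounds

Except in A.4 and A.5, we use units in which $\sigma^2/N=1$. Put $n_0=N_0/N$, $m=|R|$ and $\mu_k=\theta_k-\theta_0$. Write $X_k=\theta_k+Z_k$ and $n_0(\hat\theta_0-\theta_0)=\sqrt{n_0}\,Z_0$, where the $Z_k$ are independent standard Gaussian vectors.

Each inequality in (6) and (7) holds with probability at least $1-e^{-\lambda}$. For a $J\times p$ standard Gaussian matrix $G$ [20, Theorem II.13],

$$
\|G\|\le\sqrt p+\sqrt J+\sqrt{2\lambda},\qquad\min_{\|u\|=1}\|G^\top u\|\ge\sqrt p-\sqrt J-\sqrt{2\lambda}.\tag{6}
$$

For $\xi\sim\mathcal N(\mu,I_d)$ and $\kappa=\|\mu\|^2$ [21, Lemma 8.1],

$$
\|\xi\|^2\le d+\kappa+2\sqrt{(d+2\kappa)\lambda}+2\lambda,\qquad\|\xi\|^2\ge d+\kappa-2\sqrt{(d+2\kappa)\lambda}.\tag{7}
$$

We also use $\mathbb P(|g|>\sqrt{2\lambda})\le e^{-\lambda}$ for a standard normal variable $g$.

### A.2 Screening, filtering, and pooling

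Throughout A.2 and A.3 we assume $\pi(R)>1/2$.

**Lemma A.1 (Screening).** *Let $j\in R$. If $k\in R$, then $\mathbb P(\|U_j-U_k\|>r)\le e^{-\lambda}$. If $k\notin R_\lambda$, then $\mathbb P(\|U_j-U_k\|\le r)\le e^{-\lambda}$. With probability at least $1-K^2e^{-\lambda}$, we have $R\subseteq S_0\subseteq R_\lambda$.*

*Proof.* For $k\ne j$, apply (7) to $(U_j-U_k)/\sqrt8$, with $\kappa=D_k/8$. The case $k\in R$ is immediate. If $k\notin R_\lambda$, then $\kappa\ge12\psi(\lambda)$. Using $2\sqrt{2\kappa\lambda}\le\kappa/2+4\lambda$,

$$
d+\kappa-2\sqrt{(d+2\kappa)\lambda}\ge d+\frac\kappa2-2\sqrt{d\lambda}-4\lambda>d+2\psi(\lambda).
$$

This proves the second claim. Outside the union of these at most $K^2$ events, (3) gives $r_k\le r$ on $R$ and $r_k>r$ off $R_\lambda$. In particular $\min_jr_j\le r$, and the last claim follows. ∎

In the next two lemmas we assume (b) and condition on a value of $U$ with $R\subseteq S_0\subseteq R_\lambda$. Then

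$$
J\lambda\le10^{-7}d,\qquad a\le(1+\sqrt2)\sqrt{J\lambda}\le10^{-3}\sqrt d.\tag{8}
$$

**Lemma A.2 (The stopping test).** *With probability at least $1-3e^{-\lambda}$ over $V$, every nonempty $S\subseteq S_0$ satisfies the following.*

- *(i) If $\|V_S^\circ\|\le T$, then $\|\mu_S^\circ\|\le\sqrt d/3$.*
- *(ii) If $\|V_S^\circ\|>T$ and $v$ is a top right singular vector, then $\|\mu_S^\circ v\|\ge0.02\sqrt d$. In particular $S\ne R$.*

*Proof.* Write $V_k=\theta_0+\mu_k+2G_k$, and let $G$ have rows $G_k$, $k\in S_0$. Let $P$ be the orthogonal projection onto the span of $\{\mu_k:k\in S_0\}$, whose dimension is at most $J$. By (6), with the stated probability,

$$
\|G\|\le\sqrt d+a,\qquad\|GP\|\le2a,\qquad\min_{\|u\|=1}\|(I-P)G^\top u\|\ge\sqrt d-2a.
$$

For a unit contrast $u$ on $S$, extended by zero to $S_0$, orthogonality gives

$$
\Big\|\sum_ku_kV_k\Big\|^2=\Big\|\sum_ku_k\mu_k+2PG^\top u\Big\|^2+4\|(I-P)G^\top u\|^2.
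$$

If the left side is at most $T^2$, then (8) yields

$$
\Big\|\sum_ku_k\mu_k\Big\|\le\Big(2\sqrt{1.011^2-0.998^2}+0.004\Big)\sqrt d\le\frac{\sqrt d}{3}.
$$

By (2) this proves (i). For (ii), $\|\mu_S^\circ v\|\ge\|V_S^\circ v\|-2\|G\|\ge T-2(\sqrt d+a)=0.02\sqrt d$. ∎

**Lemma A.3 (No relevant source is lost).** *Condition also on a value of $V$ in the event of Lemma A.2. With probability at least $1-4K^2e^{-\lambda}$, we have $R\subseteq\hat S$ and $\|V_{\hat S}^\circ\|\le T$.*

*Proof.* Let phase $i$ consist of the iterations with counter $i$, and let $S_i$ be its starting set. Call the phase *regular* if it is reached with $R\subseteq S_i$ and $|S_i|\le(2/3)^iJ$. Phase $0$ is regular. Fix $i$ and condition on values of $W^{(0)},\dots,W^{(i-1)}$ for which phase $i$ is regular. Then $S_i$ is fixed and $s_i^2\le6J/|S_i|$. Abbreviate $W^{(i)}$ to $W$.

*The scores are spread out.* Write $W_k=\theta_0+\mu_k+s_iG'_k$, and let $G'$ have rows $G'_k$, $k\in S_i$. Let $P_i$ project onto the row space of $V_{S_i}^\circ$. This space has dimension at most $|S_i|$ and contains every direction $v$ used in the phase. By (6) and (8), except with probability $e^{-\lambda}$,

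$$
s_i\|G'P_i\|\le s_i\big(2\sqrt{|S_i|}+\sqrt{2\lambda}\big)\le(2+\sqrt2)\sqrt{6J\lambda}\le0.01\sqrt d.
$$

Lemma A.2(ii) then gives $\sum_{k\in S}(y_k-\bar y_S)^2\ge10^{-4}d$ whenever step 2 is executed in this phase. Also $t_i\le2\sqrt{12J\lambda/|S_i|}\le0.0022\sqrt{d/|S_i|}$. Hence

$$
H:=|y_{k^*}-\bar y_S|\ge0.01\sqrt{d/|S_i|}\ge4t_i.\tag{9}
$$

*The relevant scores stay together.* Condition further on $(W_k)_{k\notin R}$ and on $\bar W_R$. Define an auxiliary run from $S_i$ as follows. While $\|V_S^\circ\|>T$, it computes $v$ and $y$ as in step 2, and deletes the smallest index maximizing $|y_k-\bar y_S|$ over $S\setminus R$. This set is nonempty by Lemma A.2(ii).

Every set of the auxiliary run contains $R$. So $\bar y_S$, and by induction the whole run, is determined by the conditioning. The residuals $W_k-\bar W_R$, $k\in R$, are independent of the conditioning and are centered Gaussian with covariance at most $s_i^2I$. The run uses at most $|S_i|$ directions. Therefore, except with probability $|S_i|^2e^{-\lambda}$,

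$$
|\langle W_k-\bar W_R,v\rangle|\le t_i/2\quad\text{for all }k\in R\text{ and all directions }v\text{ of the auxiliary run}.\tag{10}
$$

*The two runs agree until the phase ends.* Work on the two events above. Suppose the actual and auxiliary runs have the same set $S$ and do not stop. They use the same $v$. By (10) and (3), every $k\in R$ satisfies $|y_k-\operatorname{med}(y)|\le t_i$.

If the algorithm deletes $k^*$, then $k^*\notin R$. The auxiliary run deletes the same index, so the runs still agree.

If the algorithm cuts, it keeps $R$. By symmetry suppose $y_{k^*}=\bar y_S+H$. Every retained score is within $2t_i$ of $y_{k^*}$, so it is at least $\bar y_S+H/2$ by (9). Every score in $S$ is at least $\bar y_S-H$. The deviations from $\bar y_S$ sum to zero, so the retained fraction $f$ obeys $fH/2-(1-f)H\le0$. Thus $f\le2/3$, and phase $i+1$ is regular.

Phase $i$ is regular and one of its two events fails with probability at most $2(4/9)^iK^2e^{-\lambda}$. These bounds sum to at most $4K^2e^{-\lambda}$. Outside these failures, every iteration that does not stop removes a source and keeps the nonempty set $R$. So the algorithm stops at step 1 within $K$ iterations. ∎

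**Lemma A.4 (Harmless supersets).** *Assume (b). With probability at least $1-(K+2)e^{-\lambda}$, the following holds for all $S$ with $R\subseteq S\subseteq R_\lambda$ and $\|\mu_S^\circ\|\le\sqrt d/3$. The estimate that pools the target with $S$ is at least as close to $\theta_0$ as $\theta^\star$ is.*

*Proof.* Put $n=n_0+m\le2m$, $e^\star=\theta^\star-\theta_0\sim\mathcal N(0,I/n)$, and $Y_k=\mu_k+Z_k$. For $k\notin R$, the vectors $Y_k$ and $e^\star$ are independent. Let $Z$ have rows $Z_k$, $k\in R_\lambda$. By (6), (7) and (b), with the stated probability,

$$
\|Z\|\le1.001\sqrt d,\qquad n\|e^\star\|^2\ge0.999d,\qquad\sqrt n\,\langle e^\star,Y_k\rangle\le\sqrt{2\lambda}\,\|Y_k\|\quad(k\notin R).
$$

Fix $S$ as in the statement, and let $B=S\setminus R$ and $b=|B|$. We may assume $b\ge1$. Put $Y_B=\sum_{k\in B}Y_k$ and $Q=bd(2+b/n)$. The pooled error is $e_S=(ne^\star+Y_B)/(n+b)$, so

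$$
(n+b)^2\big(\|e_S\|^2-\|e^\star\|^2\big)=\|Y_B\|^2+2n\langle e^\star,Y_B\rangle-(2nb+b^2)\|e^\star\|^2.\tag{11}
$$

Applying (2) to the contrast $\mathbf 1_B-(b/m)\mathbf 1_R$ gives

$$
\Big\|\sum_{k\in B}\mu_k\Big\|^2\le\frac{bd}9\Big(1+\frac bm\Big)\le\frac{bd}9\Big(1+\frac{2b}n\Big).
$$

Since $(x+y)^2\le4x^2+\frac43y^2$,

$$
\|Y_B\|^2\le bd\Big(\frac49+\frac{8b}{9n}+\frac43\cdot1.001^2\Big)\le0.9\,Q.
$$

For $k\in B$, the contrast between $k$ and one relevant source gives $\|\mu_k\|\le\sqrt{2d}/3$. So $\|Y_k\|\le1.5\sqrt d$. As $n\lambda\le2\cdot10^{-7}d$,

$$
2n\langle e^\star,Y_B\rangle\le3b\sqrt{2n\lambda d}\le0.002\,bd\le0.001\,Q.
$$

Finally, $(2nb+b^2)\|e^\star\|^2\ge0.999\,Q$. Hence (11) is negative. ∎

### A.3 Proof of Theorem 4.1

Under (a), Lemma A.1 gives $S_0=R$. By (6), except with further probability $e^{-\lambda}$, we have $\|V_R^\circ\|\le2(\sqrt d+a)\le T$. The filter then stops at once and $\tilde\theta=\theta^\star$.

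Under (b), Lemmas A.1–A.3 give $R\subseteq\hat S\subseteq R_\lambda$ and $\|\mu_{\hat S}^\circ\|\le\sqrt d/3$. Lemma A.4 holds for all such sets simultaneously, so it applies to the random set $\hat S$. The total failure probability is at most

$$
(K^2+3+4K^2+K+2)\,e^{-\lambda}\le11K^2e^{-\lambda}.
$$

This proves (4).

It remains to bound the loss on the event $\mathcal F$ that (4) fails. Let $\Xi$ be the largest norm among the $2K+1$ standard Gaussian vectors $Z_0,\dots,Z_K$ and $(U_k-\theta_k)/2$, $k\in[K]$. By (3), $r_j\le4\Xi$ for $j\in R$. Thus every $k\in S_0$ has $r_k\le r+4\Xi$. By (3) again, some $j\in R$ has $\|U_j-U_k\|\le r_k$, so $\|\mu_k\|\le r+8\Xi$. Since $\emptyset\ne\hat S\subseteq S_0$ and $\sqrt{n_0}/(n_0+|\hat S|)\le1$, we always have

$$
\|\tilde\theta-\theta_0\|\le r+10\,\Xi\le13x+10(\Xi-x)_+,\qquad x=\sqrt d+\sqrt{2\lambda}.
$$

Gaussian concentration gives $\mathbb P(\Xi>x+t)\le3Ke^{-\lambda-t^2/2}$ for $t\ge0$. Therefore $\mathbb E(\Xi-x)_+^2\le6Ke^{-\lambda}$, and

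$$
\mathbb E\big[\|\tilde\theta-\theta_0\|^2\mathbf 1_{\mathcal F}\big]\le338\,x^2\,\mathbb P(\mathcal F)+1200\,Ke^{-\lambda}\le CK^2(d+\lambda)e^{-\lambda}.
$$

Off $\mathcal F$ the loss is at most the loss of the oracle. This proves (5). ∎

### A.4 Proof of Corollary 4.2

Let $k\notin R$. Since $\mathrm{KL}\ge0$, (H1) gives $\|\mu_k\|^2\ge2\sigma^2\Delta^*$, that is, $D_k\ge2N\Delta^*$.

We have $\nabla\rho_k(\theta)=(\theta_k-\theta)/\sigma^2$. At $\theta_0$, (H2) gives $L\ge\|\mu_k\|/\sigma^2$. Hence $\Delta^*/(8L)\le\|\mu_k\|/16$ for every $k\notin R$, and (H3) yields $\sum_{k\notin R}\pi_k\le\frac1{16}\sum_{k\in R}\pi_k$.

For a relevant source, (H2) near the boundary of the ball gives $L\ge\Delta^*/(4L\sigma^2)$. Then (H4) implies $N\Delta^*\ge128d$. For $\lambda\le N\Delta^*/100$,

$$
96\,\psi(\lambda)\le96N\Delta^*\big(12800^{-1/2}+0.01\big)<2N\Delta^*.
$$

So (a) holds. Since $d+\lambda\le N\Delta^*$, the claim follows from (5). ∎

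### A.5 Proof of Corollary 4.4

This is the argument of [18, 19]. Condition on the vectors $\tilde\theta^{(j)}$, which are independent of $\hat\theta_0$, and put $s^2=\sigma^2/N_0$. The divergence of $\bar\theta$ as a function of $\hat\theta_0$ is $\sum_j\omega_j\|\tilde\theta^{(j)}-\bar\theta\|^2/(2s^2)$. Stein's identity therefore gives

$$
\mathbb E\|\bar\theta-\theta_0\|^2=\mathbb E\sum_j\omega_j\|\hat\theta_0-\tilde\theta^{(j)}\|^2-ds^2.
$$

The weights $\omega$ minimize $\sum_j\omega_j\|\hat\theta_0-\tilde\theta^{(j)}\|^2+4s^2\,\mathrm{KL}(\omega\|\pi)$, with $\pi$ normalized. Comparing with $\pi$ conditioned on $R$ bounds the right side above by

$$
\sum_{j\in R}\frac{\pi(\{j\})}{\pi(R)}\|\tilde\theta^{(j)}-\theta_0\|^2+4s^2\log\frac1{\pi(R)}.
$$

Take expectations and apply Theorem 4.1, with target size zero, to each $j\in R$. ∎

### A.6 Proof of Theorem 4.5

**Part (i).** Take $\lambda=2\ell$, so that $R_\lambda=R$, and let $S'=\{k:r_k\le r\}$. If $k\in S'\triangle R$, then at least $0.49K$ relevant indices $j$ have the wrong outcome for the pair $(j,k)$ in Lemma A.1. By Markov's inequality this has probability at most $3e^{-\lambda}$. Hence $\mathbb E|S'\triangle R|\le3Ke^{-\lambda}$.

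Put $T_1=\sqrt d+\sqrt K+\sqrt{2\lambda}\le C\sqrt K$. Let $T_2$ be the minimum of $\|X_S^\circ\|$ over sets with $|S|\ge0.99K$. Among the sets with $|S|\ge0.99K$ and $\|X_S^\circ\|\le\max(T_1,T_2)$, choose one that minimizes $|S\triangle S'|$. Call it $S$ and output $\bar X_S$.

Let $Z$ have rows $Z_1,\dots,Z_K$. Since $\|X_R^\circ\|\le\|Z\|$, both $\|X_R^\circ\|$ and $\|X_S^\circ\|$ are at most $\Gamma=\max(T_1,\|Z\|)$. The set $F=S\cap R$ has at least $0.98K$ elements. The contrast $\mathbf 1_S/|S|-\mathbf 1_F/|F|$ has squared norm $|S\setminus F|/(|S||F|)$, and likewise with $R$ in place of $S$. So (2) gives

$$
\|\bar X_S-\bar X_R\|^2\le3\,\Gamma^2\,|S\triangle R|/K^2.
$$

If $\|Z\|\le T_1$, then $R$ is among the competing sets, so $|S\triangle R|\le2|S'\triangle R|$. Otherwise we use $|S\triangle R|\le K$. Integrating the tail bound (6) gives $\mathbb E[\|Z\|^2\mathbf 1\{\|Z\|>T_1\}]\le CKe^{-\lambda}$. Thus

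$$
\mathbb E\|\bar X_S-\bar X_R\|^2\le Ce^{-\lambda}=C(d/K)^2.
$$

By Minkowski's inequality the root MSE is at most $\sqrt{d/m}+Cd/K$. Since $\mathrm{MSE}_\star\ge d/(m+1)$, part (i) follows.

**Part (ii).** We may assume $\delta>0$. Split the coordinates into blocks of sizes $d_1=\lceil d/2\rceil$ and $d_2=\lfloor d/2\rfloor\ge d/3$. The irrelevant sources will be separated from the target in the first block, and will mask a shift of the target in the second. Put

$$
\nu=\lceil\ell/40\rceil,\qquad h=e^{-\ell/3},\qquad\beta=e^{-20}/64.
$$

For small enough $c$, the hypothesis gives $28\delta^4\le\beta\nu(d+\nu)$. Since $K\ge Cd$, we may take $\ell$ and $K$ larger than any fixed constant.

*Extrapolating in the squared radius.* For $0\le j\le\nu$, let $x_j=\delta^2(1+j/\nu)$ and $\alpha_j=\prod_{i\ne j}x_i/(x_i-x_j)$. Lagrange interpolation at zero gives

$$
\sum_j\alpha_jx_j^p=\mathbf 1\{p=0\}\qquad(0\le p\le\nu).
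$$

Also $|\alpha_j|\le\binom{2\nu}\nu\binom\nu j$, so $A:=\sum_j|\alpha_j|\le8^\nu$.

Let $\zeta,\zeta'$ be independent and uniform on the unit sphere of $\mathbb R^{d_1}$. Let $g_x$ be the density of $\sqrt x\,\zeta+\mathcal N(0,I)$ relative to $\mathcal N(0,I)$, so that $g_0=1$. Norms and inner products of functions are taken in $L^2$ of the standard Gaussian measure. Then

$$
\langle g_x,g_{x'}\rangle=\mathbb E\,e^{\sqrt{xx'}\langle\zeta,\zeta'\rangle}=\sum_{p\ge0}\gamma_p(xx')^p,\qquad\gamma_p=\frac1{2^p\,p!\,\prod_{i=0}^{p-1}(d_1+2i)}.
$$

For $p\ge1$, the product is at least $\max(d/2,p/e)^p\ge((d+p)/5)^p$. Hence $\gamma_p\le\big(7/(p(d+p))\big)^p$, and

$$
\gamma_p(4\delta^4)^p\le\beta^p\max\{1,(\nu/p)^{2p}\}.
$$

Since $x_j\le2\delta^2$ and $(\nu/p)^{2p}\le e^\nu$, we obtain

$$
\|g_{x_j}\|^2\le2e^\nu,\qquad\Big\|1-\sum_j\alpha_jg_{x_j}\Big\|^2=\sum_{p>\nu}\gamma_p\Big(\sum_j\alpha_jx_j^p\Big)^2\le A^2\beta^\nu\le e^{-20\nu}.\tag{12}
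$$

*A random configuration.* Let $\epsilon=1/200$ and $h_j=\frac{1-\epsilon}\epsilon A\operatorname{sign}(\alpha_j)\,h$. Then $|h_j|\le200\cdot8^\nu h\le1$. Draw $v$ uniformly from $\{\pm d_2^{-1/2}\}^{d_2}$ and set $\theta_0=(0,hv)$. Given $v$, draw the sources independently as follows.

- With probability $1-\epsilon$, set $\theta_k=\theta_0$.
- With probability $\epsilon|\alpha_j|/A$, set $\theta_k=(\sqrt{x_j}\,\zeta_k,-h_jv)$, where $\zeta_k$ is a fresh uniform unit vector.

Every irrelevant source has $D_k\ge x_j\ge\delta^2$.

Let $z$ be the inner product of $v$ with the second block of an observation, and put $E_t=e^{tz-t^2/2}$. Given $v$, the density of $X_k$ relative to $\mathcal N(0,I_d)$ is

$$
f_v=(1-\epsilon)E_h+\epsilon\sum_j\frac{|\alpha_j|}A\,g_{x_j}E_{-h_j}.
$$

Let $f_0$ be the same expression with every $E_t$ replaced by $1$. It is a density, it does not depend on $v$, and $f_0\ge1-\epsilon$.

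For $|t|\le1$ we have $\|E_t-1-tz\|^2=e^{t^2}-1-t^2\le t^4$. By the choice of $h_j$, the terms $tz$ contribute $(1-\epsilon)hz\,(1-\sum_j\alpha_jg_{x_j})$ to $f_v-f_0$. The two blocks are independent under the Gaussian measure, so (12) gives

$$
\|f_v-f_0\|\le he^{-10\nu}+h^2+\sqrt{2e^\nu}\,(200\cdot8^\nu h)^2\le he^{-10\nu}+Ce^{5\nu}h^2\le Ce^{-13\ell/24}.
$$

*The information bound.* Bounding KL by $\chi^2$ gives $\mathrm{KL}(f_v\|f_0)\le\|f_v-f_0\|^2/(1-\epsilon)\le Ce^{-13\ell/12}$. The sample means are sufficient and $K=de^\ell$. So the mutual information between $v$ and the data satisfies

$$
\mathcal I\le CKe^{-13\ell/12}+\frac{n_0h^2}2\le Cde^{-\ell/12}+\frac{h^2}2\le\frac{d_2}4.
$$

Let $\eta_i$ be the posterior mean of $\operatorname{sign}(v_i)$. The signs are independent, so their individual mutual informations with the data sum to at most $\mathcal I$. Pinsker's inequality then gives $\frac12\sum_i\mathbb E\eta_i^2\le\mathcal I$. The Bayes risk for $\theta_0$ is therefore

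$$
\frac{h^2}{d_2}\sum_i(1-\mathbb E\eta_i^2)\ge\frac{h^2}2.
$$

Project any estimator onto the ball of radius $h$ about the origin. On our configurations this does not increase the loss, and it bounds the loss by $4h^2$. By Chebyshev's inequality, more than $K/100$ sources are irrelevant with probability at most $200/K$. Otherwise the configuration lies in $\mathcal C(\delta)$. So the worst-case MSE on $\mathcal C(\delta)$ is at least

$$
\frac{h^2}2-\frac{800h^2}K\ge\frac14\Big(\frac dK\Big)^{2/3}.
$$

Dividing by $\mathrm{MSE}_\star\le d/(0.99K)$ proves (ii). ∎

### A.7 Proof of Proposition 4.6

Let $\varepsilon$ be the supremum in the statement, which we may assume finite. Put $n=K+n_0$, fix $\mu$ with $\|\mu\|=\delta$, and draw $\vartheta\sim\mathcal N(0,s^2I)$. Consider two models, both supported in $\mathcal C(\delta)$.

- Under $\mathbb P_0$, all means equal $\vartheta$.
- Under $\mathbb P_1$, $\theta_0=\dots=\theta_{K-1}=\vartheta-\mu/n$ and $\theta_K=\theta_0+\mu$.

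In both models, given $\vartheta$, the average of all samples is $\mathcal N(\vartheta,I/n)$. It is independent of the residuals, whose law does not depend on $\vartheta$. So the posterior mean $\bar\vartheta$ is the same function of the data in both models, and the total posterior variance is $d/n-o(1)$ as $s\to\infty$.

Put $g=\hat\theta-\bar\vartheta$. The oracle MSEs in the two models are $d/n$ and $d/(n-1)$. Decomposing the two Bayes risks gives

$$
\mathbb E_0\|g\|^2\le\varepsilon+o(1),\qquad\mathbb E_1\|g+\mu/n\|^2\le\varepsilon+\frac d{n(n-1)}+o(1)\le\varepsilon+\frac{\delta^2}{4n^2}+o(1).
$$

In particular $\varepsilon\ge0$. The likelihood ratio of the joint laws of $\vartheta$ and the data satisfies $\mathbb E_0(d\mathbb P_1/d\mathbb P_0)^2=e^{\delta^2(1-1/n)}$. By Cauchy–Schwarz, $\|\mathbb E_1g\|\le e^{\delta^2/2}(\mathbb E_0\|g\|^2)^{1/2}$. Since $\delta/n\le\|\mathbb E_1g\|+\|\mathbb E_1(g+\mu/n)\|$, letting $s\to\infty$ yields

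$$
\frac\delta n\le e^{\delta^2/2}\sqrt\varepsilon+\sqrt\varepsilon+\frac\delta{2n}.
$$

Hence $\varepsilon\ge\delta^2e^{-\delta^2}/(16n^2)$. ∎
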